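# On the Sample Complexity of Learning Maximum Margin Bayesian Networks by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tschiatschek and Pernkopf (2013) learn maximum margin Bayesian networks by an ℓ1-constrained linear program with margin parameter γ. We determine how many samples this program needs and how many a better learner can save. Let k be the size of the largest antichain among the families that contain the class variable. We consider two classes, a class variable with at least one child, and the worst case over finite feature spaces and over distributions separable with margin γ. For small ε, all optimal solutions have error at most ε after

$$\Theta\left(\frac{\sqrt{k\ln(1/\varepsilon)}+\ln(1/\varepsilon)}{\gamma\varepsilon}\right)$$

samples. The best learner needs $\Theta(\sqrt k/(\gamma\varepsilon))$ samples, and a vote of three solutions achieves this. Both statements hold for every such graph if γ is below a constant times $e^{-k^2}$. For naive Bayes and tree augmented naive Bayes they hold if γ is below a constant times $1/\sqrt k$. The upper bounds hold for all γ.

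## 1 INTRODUCTION

Maximum margin (MM) parameters for Bayesian network (BN) classifiers were introduced by Guo et al. (2005). Tschiatschek and Pernkopf (2013, supplement) observed that the relaxed normalization constraints of Guo et al. leave the margin parameter γ without effect. They combined the objective of Pernkopf et al. (2012) with an ℓ1-constraint instead, and obtained a linear program (LP). This leaves open how much γ then restricts the classifier, and whether the LP uses its samples well.

General margin theory gives a first answer. For a network with d parameters, the bound of Larsen and Schalburg (2025) asks for about $\ln d\,\ln(1/\varepsilon)/(\gamma^2\varepsilon)$ samples. This is tight for arbitrary base classifiers, but structured ones behave better. Alon et al. (2021a) showed that votes of decision stumps on $\mathbb R^k$ shatter only $O(k/\gamma)$ points with margin γ. Da Cunha et al. (2026) sharpened the dependence on k from above and below by discrepancy arguments. This is the closest earlier work. After a sorting step, the scores of a BN are votes of stumps, and we do not claim the order $\sqrt k/\gamma$ of their capacity as new.

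Capacity bounds do not determine the sample complexity of the LP, because the usual passage from shattering to generalization (Bartlett, 1998) costs at least a full logarithmic factor. Nor do lower bounds for stumps transfer to a given BN, whose families share variables. Our contributions are as follows.

1. We prove a margin bound in which $\sqrt k$ is multiplied only by the *square root* of $\ln(1/\varepsilon)$. The main step is a covering bound for sums of k monotone functions. It uses the approximately stable committees of Jiang et al. (2020), a tool from social choice.
2. We construct examples that match this bound, for two classes and sufficiently small γ, on every graph in which the class variable has a child.
3. In the same setting, we show that the worst-case guarantee of the LP can be improved by a factor of order $\sqrt{\ln(1/\varepsilon)}+\ln(1/\varepsilon)/\sqrt k$, and by no more. The improvement uses the majority-of-three argument of Aden-Ali et al. (2024).

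Section 2 reviews the LP and Section 3 states the results. The examples follow in Section 4, and the remaining proofs in Sections 5 and 6.

## 2 MM PARAMETER LEARNING WITH AN ℓ1-CONSTRAINT

### 2.1 Review of the Linear Program

Fix a directed acyclic graph $\mathcal G$ on a class variable C with $K\ge2$ values and features $X_1,\dots,X_n$ with finitely many values. The vector $\mathbf w$ has one component per entry of the conditional probability tables. The binary vector $\boldsymbol\phi(c,\mathbf x)$ marks the entries used by $(c,\mathbf x)$. The margin is

$$d_{\mathbf w}(c,\mathbf x)=\boldsymbol\phi(c,\mathbf x)^T\mathbf w-\max_{c'\ne c}\boldsymbol\phi(c',\mathbf x)^T\mathbf w .$$

Let $\mathrm P^{\mathcal T}$ be the empirical distribution of N independent samples from $\mathrm P^*$, and let $\gamma\in(0,1]$. After eliminating its auxiliary variables, program (S4) of Tschiatschek and Pernkopf (2013) reads

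$$\underset{\mathbf w\in\mathcal W}{\text{maximize}}\ \sum_{c,\mathbf x}\mathrm P^{\mathcal T}(c,\mathbf x)\min\big(\gamma,d_{\mathbf w}(c,\mathbf x)\big),\qquad \mathcal W=\{\mathbf w\le0:\|\mathbf w\|_1\le1\}. \tag{1}$$

We study the classifier induced by $\mathbf w$. Under the condition of Wettig et al. (2003), $\mathbf w$ can be normalized without changing this classifier. The condition holds for naive Bayes (NB), tree augmented naive Bayes (TAN) and fully connected graphs. If it fails, our statements concern the classifier before normalization.

Write $R(\mathbf w)=\mathrm P^*(d_{\mathbf w}\le0)$ and $\widehat R_\gamma(\mathbf w)=\mathrm P^{\mathcal T}(d_{\mathbf w}<\gamma)$. We call $\mathrm P^*$ *γ-separable* if some $\mathbf w\in\mathcal W$ has $d_{\mathbf w}\ge\gamma$ almost surely. In that case the optimal solutions of (1) are exactly the $\mathbf w\in\mathcal W$ with $\widehat R_\gamma(\mathbf w)=0$. We do not assume that $\mathrm P^*$ factorizes according to $\mathcal G$.

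### 2.2 The Width of a Graph

A family consists of a node and its parents. A *scope* is the set of features in a family that contains C. The *width* k of $\mathcal G$ is the largest size of an antichain of scopes under inclusion. Fully connected graphs have width 1, NB has width n, and TAN with $n\ge2$ has width $n-1$.

For two classes $c=\pm1$ we have $d_{\mathbf w}(c,\mathbf x)=c f(\mathbf x)$, where

$$f(\mathbf x)=\sum_{\text{scopes }F}v_F(\mathbf x_F) \tag{2}$$

and $v_F$ is the difference of the table entries of the two classes. We call the sum of the absolute values of all entries of all $v_F$ the *cost* of (2). The set $\mathcal W$ yields exactly the functions of cost at most 1. Indeed, an entry v is obtained from the weight $\min(v,0)$ for class $+1$ and the weight $\min(-v,0)$ for class $-1$.

## 3 SAMPLE COMPLEXITY OF THE LINEAR PROGRAM

The symbols ≲, ≳ and ≍ hide absolute constants only.

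**Theorem 1.** *There is an absolute constant $a_1$ with the following property. Let $\mathcal G$ have width k, let $\mathrm P^*$ be arbitrary, let $\gamma,\beta,\varepsilon,\delta\in(0,1]$, and put $\Lambda=\ln(2K/(\beta\varepsilon))$. If*

$$N\ge\frac{a_1}{\beta\varepsilon}\left(\frac{\sqrt{k\Lambda}+\Lambda}{\gamma}+\ln\frac2\delta\right),$$

*then with probability at least $1-\delta$ every $\mathbf w\in\mathcal W$ satisfies $R(\mathbf w)\le(1+\beta)\widehat R_\gamma(\mathbf w)+\varepsilon$.*

The graph enters only through its width, and the numbers of feature values do not enter at all.

Now let $K=2$. Let $N_{\rm LP}$ be the least sample size from which on the following holds for all finite feature spaces and all γ-separable distributions: with probability at least 1/2, every optimal solution of (1) has error at most ε. Let $N_{\rm opt}$ be the corresponding sample size for the best learner, which may output any classifier.

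**Theorem 2.** *There is an absolute constant $a_2>0$ with the following property. Let $K=2$, let C have at least one child, and let $\varepsilon\le1/128$.*

*(i) If $\gamma\le a_2e^{-k^2}$, then*

$$N_{\rm LP}\asymp\frac{\sqrt{k\ln(1/\varepsilon)}+\ln(1/\varepsilon)}{\gamma\varepsilon}. \tag{3}$$

*(ii) If C has $h\ge1$ pairwise non-adjacent children and $\gamma\le a_2/\sqrt h$, then the lower bound in (3) holds with h in place of k.*

**Theorem 3.** *Let $K=2$ and let $\mathrm P^*$ be γ-separable. Solve (1) on three independent samples of size N, using the same rule for choosing an optimal solution. The majority vote of the three classifiers has expected error $\lesssim\sqrt k/(\gamma N)$.*

*Under the assumptions of Theorem 2(i), $N_{\rm opt}\asymp\sqrt k/(\gamma\varepsilon)$. Under those of Theorem 2(ii), $N_{\rm opt}\gtrsim\sqrt h/(\gamma\varepsilon)$.*

For NB and TAN we can take $k/2\le h\le k$. This gives the following.

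**Corollary 4.** *Let $K=2$, let C have a child, and let $\varepsilon\le1/128$. Assume that $\gamma\le a_2e^{-k^2}$, or that $\mathcal G$ is NB or TAN and $\gamma\le a_2/\sqrt k$. Then (3) holds, and*

$$\frac{N_{\rm LP}}{N_{\rm opt}}\asymp\sqrt{\ln(1/\varepsilon)}+\frac{\ln(1/\varepsilon)}{\sqrt k}.$$

Program (1) does not say which optimal solution to take, and $N_{\rm LP}$ refers to the worst one. We do not claim that every tie-breaking rule is suboptimal.

## 4 EXAMPLES ATTAINING THE BOUND

This section proves Theorem 2. The upper bound is Theorem 1 with $\beta=1$ and $\delta=1/2$. For the lower bound, put $p=16\varepsilon\le1/8$ and $L=\ln(1/p)$, so that $L\asymp\ln(1/\varepsilon)$.

### 4.1 Reduction to a Single Block

As in the classical lower bounds for empirical risk minimization (Auer and Ortner, 2007), the bad solution errs on points that the sample has missed. The difficulty is to single out many such points at a small cost.

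Let Q be a finite set of feature vectors. We form *copies* of Q by appending the index of the copy to the value of every feature. Call a function (2) *local* if it does not use the empty scope. A local function on Q can be placed on one copy, at the same cost, so that it vanishes on all other copies.

Let $S\subseteq Q$ contain each point independently with probability p. If $p|Q|\ge32$, Chebyshev's inequality gives

$$\Pr\left(\tfrac12p|Q|\le|S|\le2p|Q|\right)\ge\tfrac78. \tag{4}$$

We call Q a *block of cost A* if

- $p|Q|\ge32$,
- the constant function 1 on Q has a representation of cost at most A, and
- with probability at least 7/8, some local g of cost at most A satisfies $|g-1_S|\le1/4$ on Q.

**Lemma 5.** *If Q is a block of cost A and $6\gamma A\le1$, then $N_{\rm LP}\ge|Q|L/(24\gamma A)$.*

*Proof.* Take $B=\lfloor1/(6\gamma A)\rfloor\ge1/(12\gamma A)$ copies of Q. Let $\mathrm P^*$ be uniform on their union, with class $+1$ throughout. The constant function γ costs at most $\gamma AB\le1$, so $\mathrm P^*$ is γ-separable.

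Let $N\le B|Q|L/2$. Extend the training set to an infinite independent sequence. Let $N'$ be an independent Poisson variable with mean $B|Q|L>500$. By Chebyshev's inequality, $\Pr(N'<N)<0.01$. The first $N'$ draws miss each point independently with probability p. Let $S_b$ be the set of missed points in copy b.

Call b good if $|S_b|\ge p|Q|/2$ and a function $g_b$ as in the definition of a block exists for $S_b$. Each copy is good with probability at least 3/4. By Markov's inequality, at least a quarter of the copies are good with probability at least 2/3. Hence, with probability above 1/2, this holds and $N'\ge N$. In that case consider

$$f=2\gamma-4\gamma\sum_{b\text{ good}}g_b .$$

Its cost is at most $6\gamma AB\le1$. It is at least γ outside the sets $S_b$, and thus on all training points. It therefore solves (1). On $S_b$ with b good it is at most $-\gamma$, so its error is at least $p/8=2\varepsilon$. □

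### 4.2 A Block with One Informative Feature

Let one child of C take $\lceil32/p\rceil$ values, and keep all other features constant. The constant function has cost 1, using the scope $Pa(C)$. The function $1_S$ is local with cost $|S|$. By (4), this is a block of cost $A=2p|Q|\le66$. For small enough $a_2$, Lemma 5 gives

$$N_{\rm LP}\gtrsim L/(\gamma\varepsilon). \tag{5}$$

This proves both parts of Theorem 2 when k, respectively h, is at most a constant times L. It remains to obtain the square root term when k or h is larger.

### 4.3 A Block for Arbitrary Graphs

Every antichain of scopes can simulate the axis-parallel lines of a grid. Let $F_1,\dots,F_r$ be an antichain with $r\ge2$. To a grid point $z=(z_1,\dots,z_r)$ assign the features

$$X_j=(z_i)_{i:\,X_j\notin F_i}. \tag{6}$$

No feature in $F_i$ depends on $z_i$. For each $l\ne i$, a feature in $F_i\setminus F_l$ reveals $z_l$. So two points agree on $F_i$ exactly when they lie on a common line in direction i. The indicator of each line is thus a local function of cost 1.

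We use the following case of the restricted invertibility theorem of Spielman and Srivastava (2012). If m vectors $v_z$ satisfy $\sum_zv_zv_z^T=I$ on a space of dimension D, then some $\lfloor D/4\rfloor$ of them have a Gram matrix with least eigenvalue at least $D/(4m)$.

**Lemma 6.** *For $q\ge3$ there is a nonempty set $\sigma\subseteq[q]^q$ on which every $r:\sigma\to\mathbb R$ is a combination of line indicators of cost at most $12\sqrt{|\sigma|/q}\,\|r\|_2$.*

*Proof.* The grid has $m=q^q$ points and m lines. Let H be the incidence matrix, with one row per line. Let $E_i$ be the operator that averages along direction i. The $E_i$ are commuting orthogonal projections, so

$$H^TH=q\sum_iE_i\succeq q\Pi,\qquad\text{where }\ \Pi=I-\prod_i(I-E_i).$$

The projection Π has rank $m-(q-1)^q\ge m/2$. Apply restricted invertibility to its columns. This gives σ with $|\sigma|\ge\lfloor m/8\rfloor\ge m/16$ such that the corresponding columns $H_\sigma$ of H satisfy $H_\sigma^TH_\sigma\succeq(q/8)I$.

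The coefficients $v=H_\sigma(H_\sigma^TH_\sigma)^{-1}r$ represent r on σ, and $\|v\|_2^2\le8\|r\|_2^2/q$. Hence $\|v\|_1\le\sqrt m\,\|v\|_2\le\sqrt{128|\sigma|/q}\,\|r\|_2$. □

Let $q=\lfloor k/2\rfloor$. By (5) we may assume $q\ge1000L$. Put

$$t=\left\lfloor\frac q{1000\,pL}\right\rfloor\ge\max\left(8,\frac q{2000\,pL}\right),\qquad Q=[t]^q\times\sigma,$$

and realize Q by (6) with 2q scopes. Since $pt\ge1/2$, we have $p|Q|\ge32$. The first q directions will approximate $1_S$, and the other q will remove the rare large errors.

Give each line ℓ in the first q directions the coefficient $u_\ell=(|S\cap\ell|-pt)/q$. Lines through z meet only in z, so

$$\sum_{\ell\ni z}u_\ell=1_S(z)-p+\xi(z),$$

where $q\,\xi(z)$ is a centered binomial variable with parameters $q(t-1)$ and p. Both the variance of $\xi(z)$ and the size of its summands are at most $1/(1000L)$. Bernstein's inequality gives $\Pr(|\xi(z)|>y)\le2e^{-60Ly}$ for $y\ge1/8$. The excess $r=\operatorname{sign}(\xi)\max(|\xi|-1/8,0)$ therefore satisfies

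$$\mathbb E\,r(z)^2\le\int_0^\infty4y\,e^{-60L(y+1/8)}\,dy\le p^2. \tag{7}$$

Set $g=\sum_\ell u_\ell1_\ell-r$, where r is represented by Lemma 6 on each of the $t^q$ slices isomorphic to σ. Then $|g-1_S|\le p+1/8\le1/4$ on Q, and

$$\mathbb E\,\mathrm{cost}(g)\overset{(a)}\le\frac{q|Q|}t\cdot\frac{\sqrt{pt}}q+\frac{12\,p|Q|}{\sqrt q}\overset{(b)}\le57\,p|Q|\sqrt{L/q},$$

where (a) uses $\mathbb E|u_\ell|\le\sqrt{pt}/q$ for each of the $q|Q|/t$ lines, together with Lemma 6 and (7), and (b) uses the lower bound on t.

The constant function is the sum of the lines in the first direction and costs $|Q|/t\le64\,p|Q|\sqrt{L/q}$. By Markov's inequality, Q is thus a block of cost

$$A=456\,p|Q|\sqrt{L/q}.$$

Since $1/p\le e^{q/1000}$, we have $tq\le e^q$, and so $A\le2|Q|\le2e^{q^2}$. Hence $6\gamma A\le1$ for $\gamma\le a_2e^{-k^2}$. Lemma 5 gives $N_{\rm LP}\gtrsim\sqrt{kL}/(\gamma\varepsilon)$. Together with (5), this proves Theorem 2(i). □

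### 4.4 A Small Block for Non-Adjacent Children

We use the restricted isometry property of random sign matrices (Baraniuk et al., 2008). There is an absolute $a_3>0$ such that, if $2s\le m$ and $s\ln(em/s)\le a_3h$, some $Y\in\{\pm1\}^{h\times m}$ satisfies

$$\tfrac45\|\alpha\|_2^2\le\|\Phi\alpha\|_2^2\le\tfrac65\|\alpha\|_2^2,\qquad\Phi=Y/\sqrt h, \tag{8}$$

for all α with at most 2s nonzero entries.

Take $m=\lfloor a_3h/(6pL)\rfloor$ and $s=\lceil2pm\rceil$. By (5) we may assume that $h/L$ is so large that $pm\ge32$. Then $s\le3pm$ and $\ln(em/s)\le2L$, so Y exists. Let Q consist of its columns, read as values of the h children, with all other features constant. The columns are distinct by (8).

We claim that for $|S|\le s$ there is a vector u with

$$\|u\|_2\le2\sqrt{s/h},\qquad\|Y^Tu-1_S\|_\infty\le\tfrac14. \tag{9}$$

This is a dual certificate of the kind used by Candès and Tao (2005). By separation of convex sets, it suffices to show that $\langle\alpha,1_S\rangle\le2\sqrt s\,\|\Phi\alpha\|_2+\frac14\|\alpha\|_1$ for all α.

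Split α into pieces $\alpha_0,\alpha_1,\dots$ of s entries each, in order of decreasing magnitude. Then $\sum_{j\ge1}\|\alpha_j\|_2\le\|\alpha\|_1/\sqrt s$. Polarization of (8) gives $|\langle\Phi\alpha_0,\Phi\alpha_j\rangle|\le\frac15\|\alpha_0\|_2\|\alpha_j\|_2$ for $j\ge1$. Consequently,

$$\tfrac45\|\alpha_0\|_2^2\le\langle\Phi\alpha_0,\Phi\alpha\rangle-\sum_{j\ge1}\langle\Phi\alpha_0,\Phi\alpha_j\rangle\le\|\alpha_0\|_2\left(\sqrt{\tfrac65}\,\|\Phi\alpha\|_2+\frac{\|\alpha\|_1}{5\sqrt s}\right).$$

Since $\langle\alpha,1_S\rangle\le\sqrt s\,\|\alpha_0\|_2$, the claim follows.

The children are non-adjacent, so the scope of each takes at most two values on Q. Hence $g(\mathbf x)=\sum_ju_jx_j$ costs at most $2\|u\|_1\le4\sqrt s$, and the constant function costs at most 2. By (4) and (9), Q is a block of cost $A=4\sqrt s\lesssim\sqrt{h/L}$. For $\gamma\le a_2/\sqrt h$, Lemma 5 gives $N_{\rm LP}\gtrsim\sqrt{hL}/(\gamma\varepsilon)$. Together with (5), this proves Theorem 2(ii). □

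## 5 PROOF OF THEOREM 1

### 5.1 Stable Committees

Consider finitely many voters with nonnegative weights $u_v$, each of whom ranks a finite set Ω. Write $x\succ_vZ$ if v ranks x strictly above every member of Z. The next lemma and its proof are due to Jiang et al. (2020). We include the argument for weighted rankings.

**Lemma 7.** *If $\sum_vu_v\le1$, then for every integer $s\ge1$ there is $Z\subseteq\Omega$ with $|Z|\le s$ such that $\sum_{v:\,x\succ_vZ}u_v\le16/s$ for all $x\in\Omega$.*

*Proof.* Take voters of total weight W and an integer $r\ge0$. If x and the r members of Z are drawn independently from one distribution, then $\Pr(x\succ_vZ)\le1/(r+1)$ by symmetry. By the minimax theorem, there is a random Z of size at most r such that $\pi_v(x)=\Pr(x\succ_vZ)$ satisfies $\sum_vu_v\pi_v(x)\le W/(r+1)$ for every x.

Say that Z serves v if $x\succ_vZ$ implies $\pi_v(x)\ge1/4$. If v is not served, then v's favorite among the x with $\pi_v(x)<1/4$ is ranked above Z. This has probability below 1/4. So some outcome Z leaves weight at most $W/4$ unserved. For each x, the served voters with $x\succ_vZ$ have weight at most $4W/(r+1)$.

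Apply this in rounds $i=0,1,\dots$ to the voters not yet served, with $r=\lfloor s/2^{i+1}\rfloor$. When $r=0$, all remaining voters are served. The union of the chosen sets has size at most s, and the weight in question is at most $\sum_i4\cdot4^{-i}\,2^{i+1}/s\le16/s$. □

### 5.2 Covering Sums of Monotone Functions

Let Ω have m elements and carry k linear orders. A *prefix* is an initial segment of one specified order. Let $\mathcal M$ consist of the functions $f=\sum_Iu_I1_I$, where I ranges over prefixes, $u_I\ge0$ and $\sum_Iu_I\le1$.

**Lemma 8.** *For $\eta\in(0,1]$ and $\lambda\ge1$ there is a set Γ of functions on Ω with*

$$\ln|\Gamma|\lesssim\frac{\sqrt{k\lambda}+\lambda+\ln(2+\eta m)}\eta$$

*such that every $f\in\mathcal M$ has some $g\in\Gamma$ with $|f-g|\le\eta$ on all but at most $e^{-\lambda}m$ points.*

Random rounding at several scales is familiar from entropy bounds for convex hulls (Ball and Pajor, 1990; Carl et al., 1999). Here the scales are defined by committees that depend on f. This bounds the variance of the rounding at every point, and not only on average.

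*Proof.* Put $\kappa=k+\lambda$ and $M=100\sqrt{\kappa\lambda}/\eta$. Let $j_0$ and J be the least nonnegative integers with $2^{j_0}\ge M/\kappa$ and $2^J\ge100/\eta$. Then $j_0\le J$. For $j_0\le j\le J$ put

$$t_j=\kappa2^j/M\ge1,\qquad\Delta_j=\sqrt{t_j}/M .$$

*Decomposition.* Fix f. Regard each prefix I as a voter of weight $u_I$ who ranks the points of I from last to first, followed by all other points. Let $Z_j$ be the union of the sets given by Lemma 7 for $s=1,2,4,\dots,2^j$. The $Z_j$ are nested, and $|Z_j|\le2^{j+1}$.

For $j\ge j_0$ let $I^j$ be the shortest prefix, in the order of I, that contains $I\cap Z_j$. Set $I^{j_0-1}=\emptyset$. Voter I ranks every $x\in I\setminus I^j$ above $Z_j$. Hence

$$\sum_Iu_I1_{I\setminus I^j}\le16\cdot2^{-j}\qquad(j\ge j_0). \tag{10}$$

Let $f_{ij}$ be the sum of $u_I1_{I^j\setminus I^{j-1}}$ over the prefixes of order i. By (10), $|f-\sum_{i,j}f_{ij}|\le\eta/2$. Also by (10), $\sum_if_{ij}\le32\cdot2^{-j}$ for $j>j_0$. This bound holds trivially if $j=j_0=0$.

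*Rounding.* With independent $U_{ij}$ uniform on $[0,1)$, define

$$n_{ij}(x)=\lfloor f_{ij}(x)/\Delta_j+U_{ij}\rfloor,\qquad g=\sum_{i,j}\Delta_jn_{ij}.$$

For fixed x, the errors $\Delta_jn_{ij}(x)-f_{ij}(x)$ are independent and centered. Their variances are at most $\min(\Delta_j^2,\Delta_jf_{ij}(x))$. The total variance at level j is therefore at most

$$32\cdot2^{-j}\Delta_j=\frac{32\kappa}{M^2\sqrt{t_j}}.$$

For $j=j_0>0$ this follows instead from the bound $\kappa\Delta_j^2$ and $t_{j_0}<2$. Summing over j, the variance is at most $128\kappa/M^2=0.0128\,\eta^2/\lambda$.

Since $2^J\le200/\eta$ and $\kappa\ge\lambda$, each error has size at most $\Delta_J\le\sqrt2\,\eta/(100\lambda)$. By Bernstein's inequality, the total rounding error at x exceeds $\eta/2$ with probability at most $2e^{-8\lambda}\le e^{-\lambda}/3$. By Markov's inequality, g approximates f as required with probability at least 2/3.

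*Counting.* Read $f_{ij}$ along order i, and extend it by 0 after the last point. It changes value only immediately after points of $Z_j$. Given $Z_j$, the functions $n_{1j},\dots,n_{kj}$ are thus determined by an integer vector $\nu_j$ of jumps, of dimension $k|Z_j|\le2Mt_j$.

The total variations of $f_{1j},\dots,f_{kj}$ sum to at most 2. Moreover, $\mathbb E|\lfloor y+U\rfloor-\lfloor y'+U\rfloor|=|y-y'|$. Hence $\mathbb E\|\nu_j\|_1\le2M/\sqrt{t_j}$.

Put $\theta_j=\ln(2t_j^2)$. The $t_j$ are at least 1 and double with j, so $\sum_j\theta_j/\sqrt{t_j}\lesssim1$. With probability at least 2/3 we therefore have

$$\sum_j\theta_j\|\nu_j\|_1\le a_4M \tag{11}$$

for an absolute constant $a_4$. So some outcome g both approximates f and satisfies (11).

Let Γ consist of all functions determined in this way by some sets $Z_j$ with $|Z_j|\le2^{j+1}$ and some integer vectors satisfying (11). For given sets, the number of choices of the vectors is at most

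$$e^{a_4M}\prod_j\Big(\sum_{z\in\mathbb Z}e^{-\theta_j|z|}\Big)^{2Mt_j}\le e^{a_4M}\prod_j\big(1+2t_j^{-2}\big)^{2Mt_j}\le e^{(a_4+8)M}.$$

The set Ω has at most $(e(1+m/s))^s$ subsets of size at most s. The logarithm of the number of choices of the $Z_j$ is therefore at most

$$\sum_{j=j_0}^J2^{j+1}\ln\big(e(1+m2^{-j-1})\big)\lesssim\frac{\ln(2+\eta m)}\eta .$$

Since $M\lesssim(\sqrt{k\lambda}+\lambda)/\eta$, the lemma follows. □

### 5.3 From the Cover to the Error Bound

The remaining step is a standard symmetrization, as in Bartlett (1998). Draw a second sample of size N. Suppose that some $\mathbf w$ violates the claimed inequality on the first sample. A binomial variable is at least the integer part of its mean with probability at least 1/2. With that probability, the number V of points in the second sample with $d_{\mathbf w}\le0$ satisfies

$$V>(1+\beta)N\widehat R_\gamma(\mathbf w)+\varepsilon N-1. \tag{12}$$

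We bound the probability that (12) holds for some $\mathbf w\in\mathcal W$.

Let Ω consist of the $2NK$ pairs $(i,c)$ of a sample index and a class. Tables that do not involve C cancel in the margin, so we omit them. By Dilworth's theorem, the scopes split into k chains. For each chain $F_1\subset F_2\subset\cdots$, order Ω lexicographically by c, then by the values on $F_1$, then by those on $F_2\setminus F_1$, and so on.

Every table entry is used on an interval of the order of its chain, and an interval is a difference of two prefixes. Hence, for $\mathbf w\in\mathcal W$, the score $(i,c)\mapsto\boldsymbol\phi(c,\mathbf x_i)^T\mathbf w$ is a difference of two members of $\mathcal M$.

Apply Lemma 8 to both, with $\eta=\gamma/10$ and $\lambda=\ln(24K/\varepsilon)$. The resulting scores give the margin up to $2\gamma/5$ at all but $4NKe^{-\lambda}=\varepsilon N/6$ sample points. Mark the points whose approximate margin is below $\gamma/2$. Let $b_i$ and $b_i'$ be the indicators of the marks in the two samples. There are at most $|\Gamma|^2$ patterns of marks.

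Apart from the exceptional points, $d_{\mathbf w}\le0$ implies a mark, and a mark implies $d_{\mathbf w}<\gamma$. We may assume $\varepsilon N\ge6$, so (12) implies

$$\sum_{i=1}^N\big(b_i'-(1+\beta)b_i\big)>\varepsilon N-1-\frac{\varepsilon N}3\ge\frac{\varepsilon N}2. \tag{13}$$

Swap the i-th points of the two samples independently with probability 1/2. This preserves the distribution of the data. Fix a pattern and let $\theta=\beta/3$. If $b_i=b_i'$, the i-th summand of (13) is nonpositive. Otherwise its exponential moment at θ is

$$e^{-\beta\theta/2}\cosh\big((1+\beta/2)\theta\big)\le e^{-\beta\theta/2+9\theta^2/8}\le1 .$$

So (13) has probability at most $e^{-\beta\varepsilon N/6}$ for each pattern. The theorem thus fails with probability at most $2|\Gamma|^2e^{-\beta\varepsilon N/6}$.

Finally, $\ln(2+\gamma NK)\le a\beta\varepsilon\gamma N+\ln(2+K/(a\beta\varepsilon))$ for every $a>0$. For a small absolute constant a, Lemma 8 gives

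$$2\ln|\Gamma|\le\frac{\beta\varepsilon N}{12}+O\left(\frac{\sqrt{k\Lambda}+\Lambda}\gamma\right).$$

The failure probability is therefore at most δ if $a_1$ is large enough. □

## 6 PROOF OF THEOREM 3

### 6.1 The Vote of Three Solutions

We follow Aden-Ali et al. (2024). Let $\pi(c,\mathbf x)$ be the probability, over one training set, that the chosen solution has $d_{\mathbf w}(c,\mathbf x)\le0$. The vote errs only if two solutions do, so its expected error is at most $3\,\mathbb E\pi^2$.

For $u\in(0,1)$ let $n(u)$ be the sample size in Theorem 1 for $\beta=1$ and $\varepsilon=\delta=u/3$. We may assume

$$6/u\le n(u)\lesssim\sqrt k\,\ln(e/u)/(\gamma u).$$

We claim that $N\,\mathrm P^*(\pi>u)<2n(u)$. Otherwise, by Chebyshev's inequality, at least $n(u)$ training points fall into the region $\{\pi>u\}$, except with probability $u/3$. Given their number, they are independent draws from the conditional distribution on this region. The solution has margin at least γ on all of them. By Theorem 1, its conditional error is at most $u/3$, except with probability $u/3$. Hence $\mathbb E[\pi\mid\pi>u]\le u$, which is impossible.

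Consequently,

$$\mathbb E\pi^2=\int_0^12u\,\mathrm P^*(\pi>u)\,du\lesssim\frac{\sqrt k}{\gamma N}\int_0^1\ln(e/u)\,du\lesssim\frac{\sqrt k}{\gamma N}.$$

Markov's inequality gives $N_{\rm opt}\lesssim\sqrt k/(\gamma\varepsilon)$.

### 6.2 The Lower Bound for Arbitrary Learners

Call a set of feature vectors *shattered* if each of its labelings is realized with margin γ at cost at most 1.

Under the assumptions of Theorem 2(i) there is a shattered set of size $\gtrsim\sqrt k/\gamma$. For $k\le2$, take $\lfloor1/\gamma\rfloor$ values of one child. For $k\ge3$, take σ from Lemma 6 with $q=k$, realized by (6). Each labeling of σ costs at most $12\gamma|\sigma|/\sqrt k\le1$. So the union of $\lfloor\sqrt k/(12\gamma|\sigma|)\rfloor$ copies is shattered.

Under the assumptions of Theorem 2(ii) there is a shattered set of size $\gtrsim\sqrt h/\gamma$. Let $h'$ be a power of two in $(h/2,h]$. Use the columns of a Hadamard matrix Y of order $h'$ as values of $h'$ of the children, and keep the other features constant. For labels y, the vector $u=\gamma Yy/h'$ satisfies $Y^Tu=\gamma y$ and $\|u\|_2=\gamma$. The cost is at most $2\gamma\sqrt{h'}$, and we take $\lfloor1/(2\gamma\sqrt{h'})\rfloor$ copies.

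We conclude as Ehrenfeucht et al. (1989) do. Let the shattered set have $m+1$ points, where $m\ge15$ if $a_2$ is small. Give mass $1-16\varepsilon$ to one point and mass $16\varepsilon/m$ to each of the other, light, points. Choose the labels uniformly at random.

If $N\le m/(256\varepsilon)$, then with probability at least 7/8 at least half of the light points are unseen. On these, the mistakes of any learner are independent fair coin flips. By Chebyshev's inequality there are more than $m/16$ mistakes with probability at least 3/4. Hence, for some labeling, the error exceeds ε with probability at least $21/32>1/2$. □

## 7 DISCUSSION

For general graphs, the lower bound on $N_{\rm opt}$ does need a very small γ. Let C and $X_1,\dots,X_{k-1}$ be roots. For $k\le j\le2k-1$, let $X_j$ have the parents $C,X_{j-k+1},\dots,X_{j-1}$. This graph has width k.

Sort m feature vectors once by $(X_k,\dots,X_1)$ and once by $(X_{k+1},\dots,X_{2k-1})$. With the two ranks as coordinates, each table entry is used on an axis-parallel rectangle. Any m points in the plane have a ±1 labeling whose sum over each such rectangle has size $O(\ln^{3/2}(2m))$ (Nikolov, 2017). Summing the margins under this labeling shows that a shattered set satisfies $\gamma m\lesssim\ln^{3/2}(2m)$.

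If no set of more than m points is shattered, the one-inclusion learner has expected error at most $m/(N+1)$ (Alon et al., 2021b). Thus $N_{\rm opt}\lesssim\ln^{3/2}(2/\gamma)/(\gamma\varepsilon)$ on this graph, and the order $\sqrt k/(\gamma\varepsilon)$ requires $\ln(2/\gamma)\gtrsim k^{1/3}$.

We have not determined the exact threshold for γ. It also remains open whether some tie-breaking rule lets a single solution of (1) attain $N_{\rm opt}$.

## References

Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. (2024). Majority-of-three: The simplest optimal learner? In *Conference on Learning Theory*. arXiv:2403.08831.

Alon, N., Gonen, A., Hazan, E., and Moran, S. (2021a). Boosting simple learners. In *ACM Symposium on Theory of Computing*.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021b). A theory of PAC learnability of partial concept classes. In *IEEE Symposium on Foundations of Computer Science*.

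Auer, P. and Ortner, R. (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163.

Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge University Press.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263.

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks. *IEEE Transactions on Information Theory*, 44(2):525–536.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12):4203–4215.

Carl, B., Kyrezi, I., and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60(3):871–896.

da Cunha, A., Larsen, K. G., and Zou, L.-Y. (2026). Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.

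Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261.

Guo, Y., Wilkinson, D., and Schuurmans, D. (2005). Maximum margin Bayesian networks. In *Uncertainty in Artificial Intelligence*, pages 233–242.

Jiang, Z., Munagala, K., and Wang, K. (2020). Approximately stable committee selection. In *ACM Symposium on Theory of Computing*. arXiv:1910.14008.

Larsen, K. G. and Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 63(3):1091–1113.

Pernkopf, F., Wohlmayr, M., and Tschiatschek, S. (2012). Maximum margin Bayesian network classifiers. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(3):521–531.

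Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190:83–91.

Tschiatschek, S. and Pernkopf, F. (2013). On the asymptotic optimality of maximum margin Bayesian networks. In *Artificial Intelligence and Statistics*, PMLR 31:590–598, with supplementary material.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P., and Tirri, H. (2003). When discriminative learning of Bayesian network parameters is easy. In *International Joint Conference on Artificial Intelligence*, pages 491–496.
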